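# Limits of Privacy for Projected Nonsmooth Resource Allocation with Linear Coordination and Compact Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a lower bound is proved on what projected resource allocation algorithms disclose. Nian, Li and Liu obtain some privacy by transmitting decisions and loads only inside a sum. We allow their coordination equations to be replaced by any stable and exact finite-dimensional linear time-invariant system. One unconstrained agent with a quadratic cost follows the protocol and records only the unit-time averages of its own allocation. Its load varies in a rich, unbounded way, for which Ornstein–Uhlenbeck fluctuations of any positive variance suffice. The other agents have arbitrary nonsmooth convex costs and compact convex constraint sets with nonempty interior. If these sets are strictly convex, which is automatic for one resource, the record determines the number of agents and all their costs and sets, up to translations, additive constants and relabeling. No knowledge of the network and no genericity are needed. The same holds for general sets among networks in which no two agents have the same price response. For the Nian–Li–Liu algorithm on directed rings, or with almost any balanced weights, this identifies exactly what stays hidden. Examples show that the hypotheses on the sets cannot be dropped. The results concern identifiability, and no efficient attack is claimed.

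## I. Introduction

In distributed resource allocation, agents minimize the sum of their costs subject to local constraints and a shared resource constraint. A common reason for solving the problem distributively is privacy. In economic dispatch, for example, the cost curve and the capacity of a generator are commercially sensitive.

Continuous-time algorithms often handle local constraints by a differentiated projection. In [2], this is done on undirected graphs, and in [3], on weight-balanced digraphs. In [1], Nian, Li and Liu give such an algorithm for nonsmooth costs and general convex sets. Its distinctive feature is that an agent transmits its decision and its load only inside a sum with an auxiliary variable. They argue in [1, Remark 3] that this gives partial privacy. It is natural to ask what exactly is hidden, and whether more elaborate sums or more auxiliary variables could hide more.

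Several leakage results are known. In [4], a malicious agent learns subgradients from the estimates of the other agents. In [5], an adversary that sees the states of a three-agent network recovers the objective functions. In [6], coefficients of quadratic costs are inferred from prices and generation data. The closest work is [7], where a node reconstructs values and gradients of distant nodes. There the gossip matrix is known, and each gradient is modeled as a constant plus noise. On the protective side, encryption is used in [8], which also studies inference from outputs in quadratic problems, and secure summation is used in [9].

These attacks read messages or assume a parametric model. They do not recover arbitrary nonsmooth costs together with unknown constraint sets, and they leave open whether a better linear protocol would stop them. Our contributions are as follows. They all assume compact convex sets with nonempty interior, and an unconstrained quadratic observer with a rich load.

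1. We prove a lower bound for every stable and exact linear time-invariant coordination layer. When the sets are strictly convex, the observer's own allocation determines all costs and sets up to translations, additive constants and relabeling. No message is read, so encrypting the messages does not help. For general sets, the conclusion holds among networks whose agents have distinct price responses.

2. We determine the exact privacy of the algorithm in [1] on directed rings, and for almost all balanced weights on any strongly connected digraph. It hides the translations, the additive constants and the division of the total load, and nothing else about the data. For strictly convex sets, a linear redesign can additionally hide only the labels of the agents, and an ideal aggregator attains this limit.

3. For a fixed layer and bounded data, with one resource or distinct price responses, a finite record of finite precision determines the costs and sets to any given accuracy, up to the same ambiguities.

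Some ingredients have earlier sources. Silencing non-target users in order to read one user through a sum appears in [10], where a server sends different models to different users. Here the agents may all receive the same price. The form of the uniqueness statement follows identifiability results for recurrent neural networks [11]. The fast motions in the proof are sweeping processes [12], or stop operators, whose behavior under periodic inputs is studied in [13].

Section II contains the preliminaries and the formulation. Section III constructs the probing signals and proves the main results. Section IV gives examples, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\otimes$ is the Kronecker product, and $a_+=\max\{a,0\}$. Convolution on $\mathbb R$ is denoted by $*$, and $\hat b$ is the Laplace transform of a kernel $b$. The relative degree of a rational function is the degree of its denominator minus that of its numerator. For $v:\mathbb R\to\mathbb R^n$, put $\|v\|_*=\sup_t\|v(t)\|/(1+|t|)$.

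## II. Preliminaries and Formulation

### A. Graph Theory

The agents are numbered $0,\dots,N$. An edge from $j$ to $i$ has weight $a_{ij}>0$ and means that $i$ hears $j$. The Laplacian $L$ has off-diagonal entries $-a_{ij}$ and zero row sums. The digraph is weight-balanced if the column sums vanish too. If it is also strongly connected, then $y^TLy\ge\hat\lambda_2\|y_\perp\|^2$. Here $\hat\lambda_2>0$ is the second smallest eigenvalue of $(L+L^T)/2$, and $y_\perp$ is $y$ with its mean removed.

### B. Convex Analysis and Differential Inclusions

A *body* is a compact convex subset of $\mathbb R^n$ with nonempty interior. It is *strictly convex* if its boundary contains no segment of positive length. Every body in $\mathbb R$ is strictly convex.

A *profile* is a pair $(f,\Omega)$ of a convex function $f:\mathbb R^n\to\mathbb R$ and a body $\Omega$. A profile $(\tilde f,\tilde\Omega)$ is its *translate by* $\chi$ if $\tilde\Omega=\Omega+\chi$ and $\tilde f(\cdot+\chi)-f$ is constant on $\Omega$.

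A convex function is differentiable almost everywhere, and its subdifferential is upper semicontinuous [14]. Applied to the support function of a body, the first fact shows that almost every linear function has a unique maximizer on the body.

Let $\mathcal N_\Omega$ be the normal cone. For a locally bounded measurable *price* $m$, consider

$$\dot x\in m(t)-\partial f(x)-\mathcal N_\Omega(x).\tag{1}$$

This inclusion has a unique solution from every point of $\Omega$ [15]. The solution depends on $f$ only through its restriction to $\Omega$, modulo constants. As in [1, Lemma 3], (1) is equivalent to $\dot x\in\Pi_\Omega(x,m-\partial f(x))$, where $\Pi_\Omega(x,\cdot)$ is the projection onto the tangent cone.

**Lemma 1.** *Let $x$ solve (1) on $[t_0,t_1]$, and let $\Lambda$ bound the subgradients of $f$ on $\Omega$.*

*(i) $\|\dot x\|\le\|m\|+\Lambda$ almost everywhere. If $f=0$, then $m^T\dot x=\|\dot x\|^2$.*

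*(ii) If $y$ solves (1) with price $\tilde m$, then $\|x(t)-y(t)\|\le\|x(t_0)-y(t_0)\|+\int_{t_0}^t\|m-\tilde m\|$.*

*(iii) If $y$ solves (1) with $f=0$, the same price and the same initial point, then $\|x(t)-y(t)\|\le\Lambda(t-t_0)$.*

*(iv) Let $p$ be the unique maximizer of $e^Tx$ on $\Omega$. Let $m=Mwe+\zeta$, where $w$ is continuous on $[t_0,t_1]$ and positive on $(t_0,t_1)$, and $\|\zeta\|\le R$. Then $x(t_1)\to p$ as $M\to\infty$, uniformly in $x(t_0)$ and $\zeta$.*

*Proof:* Write $\dot x=m-\varphi-\nu$ with $\varphi\in\partial f(x)$ and $\nu\in\mathcal N_\Omega(x)$. The function $\nu(t)^Tx(\cdot)$ is maximal at $t$, so $\nu^T\dot x=0$ almost everywhere. Hence $\|\dot x\|^2=(m-\varphi)^T\dot x$, which gives (i). Parts (ii) and (iii) follow by differentiating $\|x-y\|^2$ and using the monotonicity of $\partial f$ and $\mathcal N_\Omega$.

For (iv), we have

$$\tfrac12\tfrac{d}{dt}\|x-p\|^2\le-Mw\,e^T(p-x)+(R+\Lambda)\|x-p\|.$$

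Fix a small $\epsilon>0$. On $[t_1-2\epsilon,t_1-\epsilon]$, the right side tends to $-\infty$ uniformly over $\|x-p\|\ge\epsilon$. For large $M$, the solution therefore comes within $\epsilon$ of $p$ during this interval. Afterwards its distance from $p$ grows at rate at most $R+\Lambda$. $\Box$

The *sweep* along a polygonal curve $\gamma:[0,1]\to\mathbb R^n$ is the map $x(0)\mapsto x(1)$ given by (1) with $f=0$ and $m=\dot\gamma$. It does not depend on the speed at which $\gamma$ is traversed. As long as $x(0)+\gamma(t)-\gamma(0)$ stays in $\Omega$, this curve is the solution.

**Lemma 2.** *Let $\Omega$ be a strictly convex body.*

*(i) Let $\gamma$ be a closed polygonal curve, no translate of which lies in $\Omega$. Then repeated sweeps along $\gamma$ drive all points of $\Omega$ to the same limit.*

*(ii) Given finitely many nonzero vectors $\beta$, there are a closed ball in $\Omega$, with center $y_0$ and radius $\rho>0$, and a unit vector $\nu$ such that $y_0+\rho\nu\in\partial\Omega$ and $\nu^T\beta\ne0$ for each $\beta$.*

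*Proof:* (i) Two solutions $x,y$ with normal terms $\nu_x,\nu_y$ satisfy

$$\tfrac12\tfrac{d}{dt}\|x-y\|^2=-\nu_x^T(x-y)-\nu_y^T(y-x),$$

and both terms are nonpositive. If the distance is constant and positive, strict convexity forces $\nu_x=0$ almost everywhere. Then $x$ is a translate of $\gamma$, which is excluded. So the sweep strictly decreases every nonzero distance. Such a self-map of a compact metric space has a unique fixed point, which attracts all orbits [16].

(ii) Let $U_\beta$ be the set of $y\in\partial\Omega$ for which the line $y+\mathbb R\beta$ meets the interior of $\Omega$. It is open in $\partial\Omega$. If $y\notin U_\beta$, the line meets $\Omega$ only at $y$. Take interior points tending to $y$ and the chords through them parallel to $\beta$. Their endpoints lie in $U_\beta$ and tend to $y$, so $U_\beta$ is dense.

Thus $U=\bigcap_\beta U_\beta$ is open and nonempty. Choose an interior point $y_0$ so close to a point of $U$ that a nearest boundary point $y_0+\rho\nu$ lies in $U$. The supporting hyperplane there is tangent to the ball, so it has normal $\nu$. It contains none of the lines, and hence $\nu^T\beta\neq0$. $\Box$

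### C. Problem Formulation

The resource allocation problem is

$$\min\sum_{i=0}^Nf_i(x_i)\quad\text{subject to}\quad\sum_{i=0}^Nx_i=\sum_{i=0}^Nd_i,\quad x_i\in\Omega_i.\tag{2}$$

The algorithm of [1], started with $x_i(0)\in\Omega_i$ and $\sum_i\eta_i(0)=0$, is

$$\begin{cases}\dot x_i\in\Pi_{\Omega_i}(x_i,\mu_i-\partial f_i(x_i)),\\ \dot\mu=k_1(\eta-x+d)-k_2(L\otimes I_n)\mu,\\ \dot\eta=-k_3(L\otimes I_n)(\eta-x+d).\end{cases}\tag{3}$$

Agent $i$ transmits $\mu_i$ and the sum $\eta_i-x_i+d_i$. For $\omega$-strongly convex costs, the gains in [1] satisfy

$$k_1>\frac{\|L\|^2}{\hat\lambda_2\omega},\qquad k_2>\frac{k_1^2}{\hat\lambda_2^2},\qquad k_3>0.\tag{4}$$

We keep the first line of (3) and allow any linear *coordination layer*:

$$\begin{cases}\dot x_i\in\Pi_{\Omega_i}(x_i,\mu_i-\partial f_i(x_i)),\\ \dot z=(A\otimes I_n)z+(B\otimes I_n)(d-x)+\varrho(t),\qquad\mu=(H\otimes I_n)z.\end{cases}\tag{5}$$

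The real matrices $A,B,H$ may have any size and sparsity, and $z(0)$ is arbitrary. The term $\varrho$ is any bounded measurable mask tending to zero. A *network* consists of such a system, its data and its initial state. Agent $0$ is the *observer*.

**Assumption 1.** The observer has $f_0(x)=\frac h2\|x\|^2$ with $h>0$, $\Omega_0=\mathbb R^n$, and a time-varying load $d_0=u(t)$. Each other agent has a profile $(f_i,\Omega_i)$ and a constant load $d_i$.

**Assumption 2.** The layer is *stable and exact*. That is, if $\varrho=0$ and $u,x_1,\dots,x_N$ are frozen at arbitrary constants, the linear system in $(x_0,z)$ has an asymptotically stable equilibrium, at which $\sum_ix_i=\sum_id_i$ and $\mu_0=\dots=\mu_N$.

**Assumption 3.** The load $u$, extended by zero to negative times, is measurable, locally bounded and *rich*. That is, for every bounded continuous $v:\mathbb R\to\mathbb R^n$, there are integers $T_k\to\infty$ with $\|u(T_k+\cdot)-v\|_*\to0$.

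By Assumption 2 and variation of constants, as $t\to\infty$,

$$\begin{aligned}\mu_i&=b_i*u+\sum_{j\ge1}g_{ij}*(d_j-x_j)+o(1),\\ x_0&=c_0*u+\sum_{j\ge1}c_j*(d_j-x_j)+o(1),\end{aligned}\tag{6}$$

where the inputs are extended by zero to negative times. The scalar kernels vanish for $t<0$ and are decaying exponential polynomials for $t\ge0$. The equilibrium conditions, together with $\mu_0=hx_0$, give

$$\int b_i=\int g_{ij}=h,\qquad\int c_j=1.$$

We call $b_i$ the *price kernel* of agent $i\ge1$. Two agents of one network are *twins* if their price kernels coincide.

The observer's *record* is the sequence $r_l=\int_l^{l+1}x_0(t)\,dt$, $l=0,1,\dots$. Two networks with the same $n$, $h$ and $u$ are *indistinguishable* if $r_l-\tilde r_l\to0$. Everything else may differ, including the number of agents and the layer. Our task is to determine which networks are indistinguishable.

**Remark 1.** Assumption 2 concerns only the situation in which the other agents do not move. Neither strong convexity nor convergence of the nonlinear system (5) is required.

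## III. Main Results

Section III-A constructs the signals used in the proofs. Section III-B derives the lower bound and applies it to (3).

### A. Probing Signal Design

The observer need not know anything about the network to obtain a rich load.

**Lemma 3.** *There is a piecewise constant rich load that depends only on $n$. Moreover, almost every path of a stationary Ornstein–Uhlenbeck process with independent coordinates, any mean and any positive variances is rich.*

*Proof:* List the compactly supported step functions with rational breakpoints and values as $v_1,v_2,\dots$, each infinitely often. By inserting zero functions, arrange that $v_k$ is supported in $[-k,k]$ and bounded by $k$. Put $u(t)=\sum_kv_k(t-k^3)$.

For $l\neq k$, the support of the $l$th term is at distance at least $|l^3-k^3|-l\ge lk$ from $k^3$. Hence $\|u(k^3+\cdot)-v_k\|_*\le1/k$. The listed functions approximate every bounded continuous function in $\|\cdot\|_*$, so $u$ is rich.

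For the second claim, consider the separable Banach space of continuous functions with $v(t)=o(|t|)$ as $|t|\to\infty$, normed by $\|\cdot\|_*$. The two-sided process defines a Gaussian measure on it. The support of this measure is its mean plus the closure of its Cameron–Martin space [17, Theorem 3.6.1]. That space is $H^1(\mathbb R;\mathbb R^n)$, which is dense. The unit shift is ergodic, so by Birkhoff's theorem almost every path visits each set of a countable base infinitely often. Setting the path to zero at negative times adds at most $\sup\|v\|/(1+T_k)$ to the approximation error. $\Box$

From here through Theorem 1, fix two indistinguishable networks satisfying Assumptions 1–3. Let $\mathcal I$ be the disjoint union of their agents other than the observers. Put $\sigma_i=1$ in the first network and $\sigma_i=-1$ in the second. Put $g_{ij}=0$ for agents of different networks.

**Lemma 4.** *For every bounded continuous $v$, there are solutions $x_i:\mathbb R\to\Omega_i$ of (1), with profiles $(f_i,\Omega_i)$ and prices*

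$$\mu_i=b_i*v+\sum_{j\in\mathcal I}g_{ij}*(d_j-x_j),\qquad i\in\mathcal I,\tag{7}$$

*such that*

$$\lim_{T\to\infty}\frac1T\int_0^T\sum_{i\in\mathcal I}\sigma_i(x_i-d_i)\,dt=0.\tag{8}$$

*Proof:* Shift both runs by the times $T_k$ of Assumption 3. The kernels decay exponentially, so their convolutions with $u(T_k+\cdot)$ converge locally uniformly to their convolutions with $v$. Since the sets are compact, the shifted prices are uniformly bounded on bounded intervals. By Lemma 1(i), a subsequence of the shifted $x_i$ converges locally uniformly on $\mathbb R$.

By dominated convergence, (6) passes to the limit, with $v$ in place of $u$ and without the $o(1)$ terms. By Lemma 1(ii), the limits solve (1).

The two limiting observer states have equal integrals over every interval $[l,l+1]$. For bounded $y$, the integral $\int_0^T(c_j*y-y)\,dt$ is bounded in $T$, because $c_j$ has integral one and a finite first absolute moment. Subtracting the two formulas for $x_0$ and averaging gives (8). $\Box$

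Next we construct a signal that is invisible to one class of twins during half of each period. Fix a price kernel $b$, and let $\kappa\ge1$ be the relative degree of $\hat b$. Define a $2\delta$-periodic function by

$$w(t)=0\ \text{ on }[0,\delta],\qquad w(t)=\big((t-\delta)(2\delta-t)\big)^{\kappa+1}\ \text{ on }[\delta,2\delta].$$

**Lemma 5.** *The following hold for all sufficiently small $\delta$.*

*(i) There is a continuous $2\delta$-periodic $v_w$ with $b*v_w=w$. Likewise, every smooth $2\delta$-periodic $m$ equals $b*v_m$ for a continuous $2\delta$-periodic $v_m$.*

*(ii) Each $w_i=b_i*v_w$, $i\in\mathcal I$, has positive mean.*

*(iii) If $b_i\ne b$ and $\hat b_i$ has relative degree at least $\kappa$, then $w_i$ has finitely many zeros in a period.*

*Proof:* Since $\hat b(0)=h$, we have $\hat b(\mathrm i\pi l/\delta)\ne0$ for all $l\in\mathbb Z$ when $\delta$ is small. The Fourier coefficients of $w$ and $m$ are $O(|l|^{-\kappa-2})$. Dividing them by $\hat b(\mathrm i\pi l/\delta)$ gives summable sequences, which proves (i). Since $\hat b_i(0)=\hat b(0)$, the functions $w_i$ and $w$ have the same mean, which proves (ii).

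For (iii), write $\hat b_i/\hat b=P/Q$ with coprime polynomials. This function is proper, equals one at the origin and is not identically one. Hence $P(0)\ne0$, and $Q$ has a root $s_0$, with $P(s_0)\neq0$. Comparing Fourier coefficients gives, in the sense of distributions,

$$Q(d/dt)\,w_i=P(d/dt)\,w.$$

So $w_i$ is an exponential polynomial on each of $(0,\delta)$ and $(\delta,2\delta)$. It suffices to show that it vanishes identically on neither interval.

On $(\delta,2\delta)$, the right side is a nonzero polynomial, because $P(0)\ne0$. Suppose that $w_i=0$ on $(0,\delta)$. Then the restrictions of $w_i$ and $w$ to $[\delta,2\delta]$, extended by zero, satisfy the same equation on $\mathbb R$. Their Laplace transforms at $s_0$ give

$$P(s_0)\int_\delta^{2\delta}w(t)e^{-s_0(t-\delta)}\,dt=0.$$

The integral has positive real part when $\delta|s_0|<\pi/2$, a contradiction. $\Box$

**Remark 2.** A large multiple of $v_w$ presses the agents in part (iii) against their boundaries at almost every time. Meanwhile, the agents with kernel $b$ can be steered freely on $[0,\delta]$. Exactness makes every agent appear in (8) with weight one, however far it is from the observer.

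### B. Privacy Analysis

Choose $e$ so that $e^Tx$ has a unique maximizer and a unique minimizer on every $\Omega_i$, $i\in\mathcal I$. Translating an agent's profile, load and state by one vector changes nothing else in (5). We therefore normalize the data so that every maximizer is $0$.

Let $X_i(t;m)$ solve (1) with profile $(f_i,\Omega_i)$, price $m$ and $X_i(0;m)=0$. Put

$$\mathcal I_b=\{i\in\mathcal I:b_i=b\},\qquad S_b(t;m)=\sum_{i\in\mathcal I_b}\sigma_iX_i(t;m).$$

The next lemma removes the coordination layers from the problem.

**Lemma 6.** *There are $C,t_*>0$ such that, for every price kernel $b$ and every bounded measurable $m$,*

$$\|S_b(t;m)\|\le Ct^{3/2},\qquad0\le t\le t_*.\tag{9}$$

*Proof:* We first show that, for all small $\delta$,

$$\Big\|\int_0^\delta S_b(t;m)\,dt\Big\|\le C\delta^3.\tag{10}$$

Throughout, $C$ and the smallness threshold for $\delta$ depend only on the networks and on $e$. We use induction on the relative degree $\kappa$ of $\hat b$, and assume (10) for all price kernels of smaller relative degree.

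*1) Decoupling.* Let $m$ be smooth and supported in $(0,\delta)$, and extend it with period $2\delta$. For $M>0$, put $v=Mv_we+v_m$, so that

$$b_i*v=Mw_ie+b_i*v_m.$$

By Lemma 5(ii), there is a time $t_i$ such that $w_i>0$ on an open interval ending at $t_i$. Choose the same $t_i$ for equal kernels, and choose $t_i=0$ on $\mathcal I_b$.

Let $\xi_i$ solve (1) on $[t_i,t_i+2\delta)$ with price $b_i*v$ and $\xi_i(t_i)=0$. Extend it periodically, and let $\bar\xi_i$ be its mean. Put

$$q=\sum_{\sigma_i=1}(\bar\xi_i-d_i),\qquad\Delta=\sum_{i\in\mathcal I}\sigma_i(\bar\xi_i-d_i).$$

Apply Lemma 4 to $v+q$. By (7), the resulting prices are $b_i*v+\zeta_i$, where

$$\zeta_i=\frac{1-\sigma_i}{2}\,h\Delta+\sum_jg_{ij}*(\bar\xi_j-x_j).$$

These functions are bounded independently of $M$. By Lemma 1(iv), for all large $M$ we have $\|x_i(t_i+2l\delta)\|\le\delta^2$ for every $i$ and every $l\in\mathbb Z$. Let $E=\max_i\sup_t\|x_i(t)-\xi_i(t)\|$. Lemma 1(ii) gives

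$$E\le\delta^2+2\delta\max_i\sup_t\|\zeta_i(t)\|.$$

By (8), $\|\Delta\|\le CE$. The function $\bar\xi_j-\xi_j$ has a periodic primitive bounded by $C\delta$, so integration by parts gives $\|g_{ij}*(\bar\xi_j-\xi_j)\|\le C\delta$. Consequently $\|\zeta_i\|\le C(E+\delta)$ and $E\le\delta^2+C\delta(E+\delta)$. For small $\delta$ this gives $E\le C\delta^2$, and hence

$$\|\Delta\|\le C\delta^2\quad\text{for all large }M.\tag{11}$$

*2) Removing the other classes.* Let $M\to\infty$ with $\delta$ and $m$ fixed. There are three kinds of terms in $\Delta$.

- A class of smaller relative degree has a common price and a common starting time. By (10) on an interval of length $2\delta$, its sum $\sum\sigma_i\bar\xi_i$ has norm at most $C\delta^2$.
- For any other $i\notin\mathcal I_b$, Lemma 5(iii) applies. By Lemma 1(iv), for almost every $t$ the point $\xi_i(t)$ tends to the maximizer or the minimizer of $e^Tx$, according to the sign of $w_i(t)$. So $\bar\xi_i$ has a limit independent of $m$.
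- For $i\in\mathcal I_b$, we have $\xi_i=X_i(\cdot;m)$ on $[0,\delta]$, and $\xi_i\to0$ on $(\delta,2\delta)$.

Thus (11) gives a vector $c_\delta$, independent of $m$, such that

$$\Big\|\frac1{2\delta}\int_0^\delta S_b(t;m)\,dt+c_\delta\Big\|\le C\delta^2.$$

By density in $L^1(0,\delta)$ and Lemma 1(ii), this holds for all bounded measurable $m$. Take $m\equiv Me$ and let $M\to\infty$. Then $S_b(t;m)\to0$, so $\|c_\delta\|\le C\delta^2$. This proves (10).

*3) The pointwise bound.* Given a small $t>0$, set $m=0$ after time $t$. Applying (10) at $t$ and at $t+t^{3/2}$ bounds the integral of $S_b$ between these times by $Ct^3$. On this interval $S_b$ is $C$-Lipschitz, by Lemma 1(i). Dividing by the length $t^{3/2}$ gives (9). $\Box$

We can now prove the lower bound.

**Theorem 1.** *Suppose that two networks satisfy Assumptions 1–3 and are indistinguishable. Let $b$ be a price kernel for which one of the following holds:*

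*(a) in both networks, all agents with kernel $b$ have strictly convex sets;*

*(b) neither network has two agents with kernel $b$.*

*Then there is a bijection $\pi$ between the agents with kernel $b$ in the two networks such that the profile of $\pi(i)$ is a translate of the profile of $i$, by some vector $\chi_i$.*

*If every price kernel satisfies (a) or (b), as is always the case for $n=1$, then the networks have the same number of agents, and $\sum_{i\ge1}\tilde d_i=\sum_{i\ge1}(d_i+\chi_i)$.*

*Proof:* We use the normalized data. Call an evolution under (1) with zero price a *rest*. By Lemma 1(iii), a sweep is the limit of true evolutions in which the curve is traversed in vanishing time.

Start all agents of $\mathcal I_b$ at $0$, and apply to them a common finite sequence of sweeps and rests, with total rest time $t<t_*$. Since (9) is uniform in $m$, their final positions satisfy

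$$\Big\|\sum_{i\in\mathcal I_b}\sigma_ix_i\Big\|\le Ct^{3/2}.\tag{12}$$

We also need the effect of a short rest. Let $f_i$ be differentiable at an interior point $y$ of $\Omega_i$. By upper semicontinuity of $\partial f_i$, a rest of length $\tau\delta$ started at $y+O(\delta)$ displaces the agent by

$$-\tau\delta\,\nabla f_i(y)+o(\delta).\tag{13}$$

*Case (b).* Let $i\in\mathcal I_b$ and $y\in\Omega_i\setminus\{0\}$. The sweep along $[0,y]$ brings agent $i$ to $y$. By (12) with $t=0$, the other network has an agent $j\in\mathcal I_b$, and this agent also ends at $y$. Hence $\Omega_i\subset\Omega_j$, and by symmetry the sets are equal.

If the sweep is followed by a rest of length $\delta$, then (12) and (13) give $\nabla f_i(y)=\nabla f_j(y)$ for almost every $y\in\Omega_i$. So the Lipschitz function $f_i-f_j$ is constant on $\Omega_i$.

*Case (a).* Agents with opposite signs and equal profiles, modulo additive constants, cancel in (12). Remove such pairs for as long as possible, and suppose that some agents remain. We derive a contradiction in four steps.

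*1) Preparation.* Among the sets of the remaining agents, let $K$ have the largest volume. Let $\mathcal M$ consist of the remaining agents with $\Omega_i=K$, and let $\mathcal J$ consist of the other remaining agents.

No $\Omega_j$ with $j\in\mathcal J$ contains a translate of $K$. Otherwise it would equal that translate by volume, and the normalization would force $\Omega_j=K$. Thus the compact sets $\Omega_j-y$, $y\in\operatorname{int}K$, have empty intersection, and so do finitely many of them. Hence there is a finite set $D\subset\operatorname{int}K$, no translate of which lies in any $\Omega_j$ with $j\in\mathcal J$.

Choose interior points $y_1,\dots,y_s$ of $K$ at which all costs in $\mathcal M$ are differentiable, such that any two different profiles have different gradients at one of these points. For generic positive $\tau_1,\dots,\tau_s$, the vectors

$$\alpha_i=\sum_{l=1}^s\tau_l\nabla f_i(y_l),\qquad i\in\mathcal M,$$

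are different for different profiles. Apply Lemma 2(ii) to $K$ and the nonzero differences $\alpha_i-\alpha_j$. It gives $y_0,\rho,\nu$ such that the numbers $\nu^T\alpha_i$ are also different for different profiles.

*2) Recording the gradients.* Fix $\theta\in\mathbb R$. Sweep along the polygonal curve through $0,y_1,\dots,y_s,y_0+\theta\delta\nu$, inserting a rest of length $\tau_l\delta$ at each $y_l$. For small $\delta$, no agent of $\mathcal M$ is obstructed by the boundary. By (13), agent $i\in\mathcal M$ ends at

$$y_0+\delta(\theta\nu-\alpha_i)+o(\delta).$$

*3) Erasing the memory of the other agents.* Fix a closed polygonal curve in $\operatorname{int}K$ that starts at $y_0$ and passes through $D$. Sweep along it $k$ times. For small $\delta$, each agent of $\mathcal M$ returns exactly to its position after every turn. By Lemma 2(i), as $k\to\infty$ each agent of $\mathcal J$ tends to a point independent of $\delta$ and $\theta$.

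*4) Reading at the boundary.* Finally sweep along $[y_0,y_0+\rho\nu]$, parametrized at unit speed. For $i\in\mathcal M$, consider the height $\nu^T(x_i-y_0)$. Its derivative lies in $[0,1]$ by Lemma 1(i). The height never exceeds $\rho$, because $\nu$ is normal to $K$ at $y_0+\rho\nu$.

The agent moves freely while it is in the inscribed ball. Its lateral offset is $O(\delta)$, so it can leave the ball only at height $\rho-O(\delta^2)$. Its final height is therefore

$$\rho-\delta(\nu^T\alpha_i-\theta)_++o(\delta).$$

Let $k\to\infty$ in (12) and take the component along $\nu$. The total rest time is $O(\delta)$, so

$$c-\delta\sum_{i\in\mathcal M}\sigma_i(\nu^T\alpha_i-\theta)_+=o(\delta),$$

with $c$ independent of $\delta$. It follows that $c=0$ and that the sum vanishes, for every $\theta$.

Now take $\theta$ slightly below $\max_{i\in\mathcal M}\nu^T\alpha_i$. Only agents with one common profile contribute. They all have the same sign, because opposite pairs were removed. The sum is therefore nonzero, a contradiction.

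*The loads.* Apply Lemma 4 with $v\equiv Me$. The prices are $hMe+O(1)$, so Lemma 1(iv) gives $\sup_t\|x_i(t)\|\to0$ as $M\to\infty$. Then (8) yields $\sum_i\sigma_id_i=0$. Undoing the normalization gives the stated identity. $\Box$

We now turn to algorithm (3). It has the form (5), with $z$ consisting of $\mu$ and the coordinates of $\eta$ in the subspace $\sum_i\eta_i=0$.

**Lemma 7.** *Let the digraph be strongly connected and weight-balanced, and let the gains satisfy (4) for some $\omega\in(0,h]$. Then (3) satisfies Assumption 2. There are no twins on a directed ring. On any fixed strongly connected digraph, there are no twins for almost every positive balanced weighting.*

*Proof:* The linear equations decouple by coordinates, so take $n=1$. The frozen system has the equilibrium

$$x_0=u+\sum_{j\ge1}(d_j-x_j),\qquad\mu_i=hx_0,\qquad\eta=x-d.$$

For the deviations from it, we use the Lyapunov function of [1],

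$$V=\tfrac{k_1}2x_0^2+\tfrac12\|\mu\|^2+\tfrac1{2k_3}\|\eta\|^2.$$

Let $e_0$ be the coordinate vector of the observer. Since $\sum_i\eta_i=0$, Young's inequality gives

$$\begin{aligned}\dot V&=-k_1hx_0^2+k_1\mu_\perp^T\eta-k_2\mu^TL\mu-\eta^TL\eta+x_0\eta^TLe_0\\&\le-\Big(k_1h-\frac{\|L\|^2}{\hat\lambda_2}\Big)x_0^2-\Big(k_2\hat\lambda_2-\frac{k_1^2}{\hat\lambda_2}\Big)\|\mu_\perp\|^2-\frac{\hat\lambda_2}2\|\eta\|^2.\end{aligned}$$

If $\dot V\equiv0$, then $x_0$, $\mu_\perp$ and $\eta$ vanish, and $\mu_0=\dot x_0+hx_0=0$. LaSalle's principle gives Assumption 2.

Taking Laplace transforms in (3) gives

$$\hat b_i(s)=k_1s\,(1-\hat c_0(s))\,\big[(sI+k_2L)^{-1}(sI+k_3L)^{-1}\big]_{i0}.$$

The scalar factor is not identically zero, since $\hat c_0$ is strictly proper. In the expansion of the matrix at infinity, the coefficient of $s^{-l-2}$ is a positive multiple of $(-L)^l$. Hence $i$ and $j$ are twins exactly when $(L^l)_{i0}=(L^l)_{j0}$ for all $l$.

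The least $l$ with $(L^l)_{i0}\ne0$ is the distance from $0$ to $i$. Twins are therefore equidistant from $0$, which settles the ring.

Now let $i\ne j$ be at the same distance $l$ from $0$. Name them so that the distance from $i$ back to $0$ is at most that from $j$. A shortest path from $0$ to $i$, followed by a shortest path back, avoids $j$. Weight each edge by the number of times this closed walk uses it. These weights are balanced and give $(L^l)_{i0}\ne0=(L^l)_{j0}$.

So the difference is a nonzero polynomial on the linear space of balanced weightings. Its zero set is null, and the positive weightings form a nonempty open subset of that space. $\Box$

**Theorem 2.** *Fix a digraph without twins and gains as in Lemma 7. Consider a run of (3) satisfying Assumptions 1 and 3. For alternative profiles and loads $(\tilde f_i,\tilde\Omega_i,\tilde d_i)$, $i\ge1$, the following are equivalent.*

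*(i) Some run of (3) with the alternative data is indistinguishable from the given run.*

*(ii) Each $(\tilde f_i,\tilde\Omega_i)$ is a translate of $(f_i,\Omega_i)$ by some $\chi_i$, and $\sum_{i\ge1}\tilde d_i=\sum_{i\ge1}(d_i+\chi_i)$.*

*(iii) Some run of (3) with the alternative data has the same observer state, and the same messages on every edge, at all times.*

*Proof:* Lemma 7 and Theorem 1(b) show that (i) implies (ii). Given (ii), keep the observer's variables and put

$$\tilde x_i=x_i+\chi_i,\qquad\tilde\mu_i=\mu_i,\qquad\tilde\eta_i=\eta_i+\chi_i+d_i-\tilde d_i,\qquad i\ge1.$$

Then $\sum_i\tilde\eta_i=0$ and $\tilde\eta_i-\tilde x_i+\tilde d_i=\eta_i-x_i+d_i$. These variables solve (3) with the alternative data, so (iii) holds. Clearly (iii) implies (i). $\Box$

**Remark 3.** Taking $\tilde d_i=d_i+\chi_i$ confirms the literal claim of [1, Remark 3]: the messages do not determine $x_i$ or $d_i$. On the other hand, they protect neither the shape of a constraint set nor the marginal costs on it. Under a rich load, the observer's own allocation says as much about the data as the complete traffic of the network.

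The last result removes the need for an infinite and exact record. Call the data and the initial state *$R$-bounded* if the following hold for $i\ge1$:

- each $\Omega_i$ lies in the ball of radius $R$ about the origin and contains a ball of radius $1/R$;
- each $f_i$ is $R$-Lipschitz on $\mathbb R^n$;
- the constant loads and the initial state have norm at most $R$.

A convex cost that is $R$-Lipschitz only on $\Omega_i$ can be replaced by an $R$-Lipschitz convex extension.

**Theorem 3.** *Fix $h$, a rich load, and a layer satisfying Assumption 2 with $\varrho=0$. Suppose that $n=1$ or that there are no twins. For all $R,\epsilon>0$, there is an integer $T$ with the following property. If two $R$-bounded instances satisfy Assumption 1 and $\|r_l-\tilde r_l\|\le1/T$ for $l\le T$, then there are a permutation $\pi$, exchanging only twins, and vectors $\chi_i$ such that:*

*(i) $\tilde\Omega_{\pi(i)}$ and $\Omega_i+\chi_i$ are within Hausdorff distance $\epsilon$;*

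*(ii) $\tilde f_{\pi(i)}(\cdot+\chi_i)-f_i$ varies by at most $\epsilon$ on $\Omega_i$.*

*Proof:* Otherwise there is a violating pair for every $T$. Normalize all costs to vanish at the origin. By the Blaschke and Arzelà–Ascoli theorems, along a subsequence the sets converge to bodies, the costs converge locally uniformly, and the loads and initial states converge. By Lemma 1(i), the trajectories are uniformly Lipschitz on bounded intervals, so we may assume that they converge locally uniformly too.

The linear equations pass to the limit in integral form. For a locally Lipschitz curve in $\Omega$, inclusion (1) is equivalent to

$$\tfrac12\|x(t_1)-y\|^2-\tfrac12\|x(t_0)-y\|^2\le\int_{t_0}^{t_1}\big[m^T(x-y)+f(y)-f(x)\big]\,dt$$

for all $y\in\Omega$ and $t_0<t_1$. This also passes to the limit.

The two limiting networks have identical records, so Theorem 1 matches their profiles exactly. The same $\pi$ and $\chi_i$ satisfy (i) and (ii) far enough along the subsequence, a contradiction. $\Box$

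**Remark 4.** Theorem 3 uses the load only on a finite interval, where it is bounded. Its proof gives no estimate of $T$, which may be extremely large.

## IV. Examples

The first two examples apply the theorems. The last two show that the hypotheses on the sets cannot be removed.

**Example 1.** Consider the directed ring of six generators in [1, Example 1], with $k_1=9$, $k_2=326$ and $k_3=5$. Here $\|L\|=2$ and $\hat\lambda_2=1/2$, so (4) holds with $\omega=1$. Let generator 6 act as the observer of Assumption 1, with $h=3$ and a rich load. The other costs have the form

$$\gamma_ip^2+\beta_i|p-\mathfrak c_i|+\alpha_i,\qquad p\in[p_i^{\min},p_i^{\max}],$$

with the kink in the interior.

By Theorem 2, the record determines each marginal cost curve up to a horizontal shift. The curve has slope $2\gamma_i$ and a jump of size $2\beta_i$, whose midpoint is at height $2\gamma_i\mathfrak c_i$. An observer who knows the graph, the gains and this form of the costs therefore determines $\gamma_i$, $\beta_i$, $\mathfrak c_i$, $p_i^{\min}$ and $p_i^{\max}$ for all five other generators.

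**Example 2.** An ideal aggregator broadcasts one price and uses only the total mismatch:

$$\dot z=\sum_{i=0}^N(d_i-x_i),\qquad\mu_i=z.$$

It satisfies Assumption 2, and all agents $i\ge1$ are twins. It hides the ambiguities in Theorem 2(ii), and it also hides every permutation of these agents. It therefore attains the bound of Theorem 1 for strictly convex sets.

It still discloses more than the optimal price and the observer's optimal allocation do. With $n=1$ and equal loads, compare the fleets

$$\{(\tfrac12x^2,[0,2]),\ (\tfrac12x^2+x,[0,2])\},\qquad\{(\tfrac12x^2,[0,3]),\ (\tfrac12x^2+x,[0,1])\}.$$

Both have the same total supply curve, with slopes $1,2,1$ on the price intervals $[0,1],[1,2],[2,3]$. For every constant load, they give the same optimal price and the same optimal $x_0$. Yet under a rich load, every layer satisfying Assumption 2 lets the observer distinguish them.

**Example 3.** Run (3) on the complete graph on $\{0,1,2\}$ with unit weights, so that agents 1 and 2 are twins. Take $n=2$, $\Omega_1=\Omega_2=[-1,1]^2$, zero constant loads and zero initial states. Writing a decision as $(p,q)$, compare

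$$(f_1,f_2)=(p^2+q^2,\ 2p^2+2q^2),\qquad(\tilde f_1,\tilde f_2)=(p^2+2q^2,\ 2p^2+q^2).$$

The two coordinates evolve independently. Exchanging agents 1 and 2 in the second coordinate turns one run into the other and leaves $x_0$ unchanged. The profiles cannot be matched by translations. So Theorem 1 fails if both (a) and (b) are dropped.

**Example 4.** Let $n=1$, $\Omega_1=\Omega_2=\mathbb R$ and $f_i=\frac12h_ix^2$, with zero constant loads and zero initial states. The layer

$$\dot z_1=\sum_{i=0}^2(d_i-x_i),\quad\dot z_2=z_1-z_2,\quad\mu_0=z_1,\quad\mu_i=z_2+\frac{z_1-z_2}{h_i}\ \ (i=1,2)$$

satisfies Assumption 2 and gives $x_i=z_2/h_i$. Both $(h_1,h_2)=(2,2)$ and $(h_1,h_2)=(3/2,3)$ give $x_1+x_2=z_2$, and hence the same record for every load. So Theorem 1 fails for unbounded sets.

## V. Conclusion

This paper has bounded how far the privacy of the Nian–Li–Liu algorithm can be improved by redesigning its linear coordination, against an unconstrained quadratic observer with a rich load. For strictly convex bodies, and in particular for economic dispatch with finite capacity limits, every stable and exact linear layer discloses all profiles up to translation and relabeling. For general bodies, the privacy of the original algorithm has been determined exactly on digraphs without twins.

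Nonlinear layers, persistent noise and bounded observer loads are not covered. It remains open to classify what twins with flat-faced constraint sets can hide, and to estimate the record length in Theorem 3.
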